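# The Existence of Uniform Interpolants in Array Languages with Iterated Diffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatory array logic with iterated diffs lacks uniform quantifier-free interpolation. We ask which formulas nevertheless have a uniform interpolant, and whether a richer language can supply the missing ones. We work with the relational version of the logic, over a fixed finite set of uninterpreted relations. For diff-free existential formulas, the existence of a uniform interpolant is $\Pi_2^p$-complete. Its worst-case size is $k$-fold exponential, where $k$ is the largest arity of these relations ($k=1$ if there are none). With a single occurrence of diff in the input, existence becomes $\Sigma^0_2$-complete. Finally, no decidable extension repairs the failure. If a theory satisfies McCarthy's axioms, has models with arbitrarily many indices and elements, and has uniform interpolation, then its quantifier-free fragment is undecidable.

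## 1. Introduction

A symbolic model checker computes the successors of a set of states by existentially quantifying the old program variables. To stay within the input language of an SMT solver, it must then remove the quantifiers. When exact elimination is impossible, the best substitute is a strongest quantifier-free consequence, called a uniform interpolant or cover [GM08].

For programs with arrays, this consequence may not exist. Raya and Ringeissen [RR26] extend combinatory array logic [dMB09] with iterated operators $\mathrm{diff}^l_R$, which list the indices where a relation $R$ fails. They present a formula, due to Ghilardi, that has no cover in the resulting theory $T_{\mathrm{CAL}}$. To obtain covers they turn to the simple flat array fragment [AGP17]. That fragment has cardinality constraints, but no atom comparing the entries at two different indices.

This paper answers two questions raised by that counterexample. Can one tell whether a given formula has a cover? Can one add operators to the language so that every formula has one, while keeping satisfiability decidable?

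**Related work.** Kapur, Majumdar and Zarba [KMZ06] connect interpolation for data structures with quantifier elimination. Bruttomesso, Ghilardi and Ranise [BGR12] obtain ordinary quantifier-free interpolants for arrays by adding diff, and iterated diffs appear in [GGKN23]. Our construction of extensions in Section 5 adapts the amalgamation proofs of [BGR12, RR26]. The first half of Theorem 6.5 generalises Ghilardi's ultraproduct argument [RR26, Section 8]. We rely on the semantic description of covers by Calvanese et al. [CGG+20], who also show that covers can fail when uninterpreted symbols are combined with integer arithmetic. We know of no earlier decision procedure, hardness result or size bound for covers in arrays with diff.

The existence problem has been studied in other logics. It is decidable for the description logic $\mathcal{ALC}$ [LW11] and undecidable for hybrid modal logics [JKW26]. The closest analogue of our result on extensions is due to ten Cate and Comer [tCC24]. They show, under closure and effectivity assumptions, that extensions of two-variable logic with Craig interpolation are undecidable. For arrays, ordinary interpolation does have a decidable repair [BGR12], so the obstacle we find is specific to uniformity.

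Our combinatorial tools are classical. They are Ramsey's method for universal sentences [Ram30], sunflowers [ER60], shift graphs [EH68] and Trakhtenbrot's encoding of computations [Tra50].

**Contributions.** Let $T_{\mathrm{CAL}}$ be relational combinatory array logic with iterated diffs, over a fixed finite set of uninterpreted relations. Let $k$ be their largest arity, or $1$ if there are none. We

- prove that the existence of a cover is $\Pi_2^p$-complete for diff-free existential formulas, where the cover itself may use diffs (Theorems 6.9 and 7.4);
- show that these covers, when they exist, can be computed in $k$-fold exponential time, and that some have $k$-fold exponential size even with shared subterms (Theorems 6.9 and 7.5);
- prove that existence is $\Sigma^0_2$-complete once the input may contain one occurrence of diff, and that the size of covers then has no computable bound (Theorem 7.7);
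- show that uniform interpolation implies undecidability of quantifier-free satisfiability, for every theory that satisfies McCarthy's axioms and has models with arbitrarily many indices and elements (Corollary 8.3). The theory may have any further symbols, and its covers need not be computable.

**Paper organisation.** Sections 2 and 3 fix the background and the theories. Section 4 gives an example. Section 5 describes how models can be extended. Section 6 contains the decision procedure, and Section 7 the lower bounds. Section 8 treats arbitrary extensions of the language, and Section 9 concludes.

## 2. Preliminaries

We use many-sorted first-order logic with equality. The length of a formula is its number of symbols. We put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

**Definition 2.1.** Let $\Phi(\bar y)=\exists\bar x.\,\phi(\bar x,\bar y)$ with $\phi$ quantifier-free. A *residue* of $\Phi$ in a theory $T$ is a quantifier-free formula $\rho(\bar y,\bar z)$ such that $\Phi\to\rho$ is $T$-valid. A *cover* of $\Phi$ is a residue $\theta(\bar y)$ that $T$-entails every residue. The theory has *uniform interpolation* if every existential formula has a cover.

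**Lemma 2.2** ([CGG+20, Lemma 1]). *A residue $\theta(\bar y)$ of $\Phi$ is a cover if and only if every model of $T$, with an assignment to $\bar y$ satisfying $\theta$, embeds in a model of $T$ in which that assignment satisfies $\Phi$.*

We need two results of Erdős and Rado.

**Proposition 2.3** ([ER60, ER52]).

1. *Every sequence of more than $W!\,p^{W+1}$ sets of size at most $W$ has a subsequence of length $p$ whose pairwise intersections all equal one set, its kernel.*
2. *For fixed $k\ge1$ there is a bound $p=\exp_{k-1}((sq)^{O(1)})$ such that every $q$-colouring of the $k$-subsets of a $p$-element set has a homogeneous subset of size $s$.*

Item 1 is the sunflower lemma with repetitions allowed: either some set occurs $p$ times, or there are more than $W!\,p^W$ distinct sets.

Our Turing machines are deterministic, have one one-way infinite tape, and take a number in unary as input. They run forever, and never leave an accepting or rejecting state. We use the usual encoding of their runs, in which a linear order indexes both time and tape cells.

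**Proposition 2.4** (after [Tra50]; see [Lib04, Chapter 9]). *From a machine $P$ one can compute a relational sentence $\tau_P$ whose symbols include $<$, $\mathit{Zero}$, $\mathit{Succ}$, a unary $\mathit{In}$, and a unary $Q_q$ for each state $q$. Every model is linearly ordered, with a least element defined by $\mathit{Zero}$. Every non-greatest element has an immediate successor, defined by $\mathit{Succ}$. Writing $\underline t$ for the $t$-th successor of the least element, we have:*

1. *For all $N>w\ge0$ there is a model with $N$ elements satisfying $\mathit{In}(\underline w)$.*
2. *In every model where $\mathit{In}(\underline w)$ holds and $\underline t$ exists, $Q_q(\underline t)$ holds if and only if $P$, on input $w$, is in state $q$ at time $t$.*

Here $\mathit{In}$ marks the end of the input on the initial tape. We also use two standard facts [Soa87]. Finiteness of a recursively enumerable set is $\Sigma_2^0$-complete. Moreover, there is a machine whose accepted and rejected inputs cannot be separated by a decidable set.

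## 3. Theories of Arrays

Fix a finite set $\Sigma$ of uninterpreted relation symbols of positive arity on the element sort. Let $k$ be their largest arity, with $k=1$ if $\Sigma=\emptyset$. Equality is not a member of $\Sigma$. All polynomials below may depend on $\Sigma$.

The theory $T_{\mathrm{CAL}}$ has sorts INDEX, ELEM and ARRAY. Its read and write operations satisfy McCarthy's axioms
$$\mathrm{write}(a,i,e)[i]=e,\qquad i\ne j\to\mathrm{write}(a,i,e)[j]=a[j].$$
For every $R\in\Sigma\cup\{=\}$ it has a predicate $\mathrm{map}_R$ and index-valued functions $\mathrm{diff}_R^1,\mathrm{diff}_R^2,\dots$ on arrays. The predicate $\mathrm{map}_=$ is equality of arrays. Call $V=\{i\mid\neg R(\bar a[i])\}$ the *violation set* of $R(\bar a)$. The remaining axioms say:

- $\mathrm{map}_R(\bar a)$ holds if and only if $V=\emptyset$;
- if $l\le|V|$, then $\mathrm{diff}^1_R(\bar a),\dots,\mathrm{diff}^l_R(\bar a)$ are distinct members of $V$;
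- if $l>\max(|V|,1)$, then $\mathrm{diff}^l_R(\bar a)=\mathrm{diff}^{l-1}_R(\bar a)$.

This is the relational theory of [RR26], without constant arrays or mapped functions. The axiom displayed there only makes consecutive diffs distinct. We follow the definition of standard models in that paper, where each diff returns a new index as long as one exists.

By extensionality, we regard the arrays of any model as functions. A model is *standard* if all functions from indices to elements are arrays. An index set and a $\Sigma$-structure, both non-empty, determine a standard model up to the choice of diffs. That choice can be made separately for each $R$ and $\bar a$.

**Proposition 3.1.** *A violation set that is finite in a model is the same in every model extending it.*

*Proof.* The condition $|V|\ge l$ is quantifier-free. It is $\neg\mathrm{map}_R(\bar a)$ for $l=1$, and $\mathrm{diff}^l_R(\bar a)\ne\mathrm{diff}^{l-1}_R(\bar a)$ for $l\ge2$. ∎

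**Proposition 3.2.** *Quantifier-free satisfiability in $T_{\mathrm{CAL}}$ is decidable.*

*Proof.* In a model of a given formula, keep only the following indices:

- the values of its index subterms;
- the values of $\mathrm{diff}^j_R(\bar s)$ for $j\le l$, whenever $\mathrm{diff}^l_R(\bar s)$ occurs;
- a violating index for each false map atom;
- an index separating any two array subterms that have different values.

Keep the values of the element variables and the entries of the array variables at these indices, and at least one member of each sort. Restriction is injective on the values of the array subterms, and the retained diff values still begin admissible enumerations. So the formula holds in a standard model of computably bounded size. ∎

The *root* of an array term is the variable obtained by erasing its outer writes. A term agrees with its root except at the indices written to. We count array equalities among the map atoms. In a diff-free formula, every index term is a variable.

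## 4. Motivating Example

Throughout the paper, $D(i)$ abbreviates $a[i]\ne b[i]$, and $D$ also denotes the set of such indices. Consider
$$\Phi_1=\exists i.\;D(i)\wedge d[i]\ne e,\qquad \Phi_2=\exists i,j.\;D(i)\wedge D(j)\wedge i\ne j\wedge d[i]=d[j].$$

Suppose that $d$ is constantly $e$ on $D$. If $D$ is finite, no extension satisfies $\Phi_1$, by Proposition 3.1. If $D$ is infinite, an extension can add a witness. A cover would have to separate these two cases, yet it can inspect only boundedly many members of $D$. The same difficulty arises for $\Phi_2$ when $d$ is injective on $D$. We confirm in Example 6.6 that neither formula has a cover.

However, $d$ cannot be both constant and injective on two indices. Hence $\Phi_1\vee\Phi_2$ is equivalent to
$$\mathrm{diff}^2_=(a,b)\ne\mathrm{diff}^1_=(a,b)\ \vee\ \big(a\ne b\wedge d[\mathrm{diff}^1_=(a,b)]\ne e\big).$$

So the existence of a cover cannot be tested one disjunct at a time. It depends on whether arbitrarily large finite configurations can avoid all witnesses.

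## 5. Extensions of Models Reduce to Extensions of Tables

We now isolate the part of a model that determines which witnesses can be added to it.

**Definition 5.1.** A *table* over variables $\bar y$ consists of a set $I$ of *rows*, a $\Sigma$-structure $E$ of *elements*, and values for $\bar y$. Array variables denote functions $I\to E$, index variables denote rows, and element variables denote elements. We allow $I$ and $E$ to be empty. The *entries* of a row are the values of the array variables at that row.

Subtables are substructures. For a set $X$ of rows, $\mathbf t[X]$ is the least subtable of $\mathbf t$ containing $X$. From now on a model $\mathcal M$ comes with an assignment to $\bar y$. Its indices, elements and assignment form a table $\mathbf t_{\mathcal M}$.

**Definition 5.2.** Let $\mathsf{At}$ be the set of expressions $R(\bar a)$, where $R\in\Sigma\cup\{=\}$ and $\bar a$ consists of array variables from $\bar y$. For $\alpha\in\mathsf{At}$, let $V_\alpha(\mathbf t)$ be its violation set in $\mathbf t$. For $F\subseteq\mathsf{At}$, put $V_F(\mathbf t)=\bigcup_{\alpha\in F}V_\alpha(\mathbf t)$. Define
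$$\mathrm{Fin}(\mathbf t)=\{\alpha\mid V_\alpha(\mathbf t)\text{ is finite}\},\qquad \mathrm{Fin}_N(\mathbf t)=\{\alpha\mid |V_\alpha(\mathbf t)|<N\}.$$
An *$F$-extension* of $\mathbf t$ is a table containing $\mathbf t$ in which no new row violates a member of $F$.

Note that $|\mathsf{At}|$ is polynomial in the number of variables. To *adjoin $*$* to a $\Sigma$-structure is to add a new element $*$ and put every tuple containing it in every relation of $\Sigma$.

Let $H$ be a set of atoms $R(\bar b)$, with $R\in\Sigma\cup\{=\}$, over a set $B$ of variables. Let $\sim$ be the equivalence relation generated by the equalities in $H$. We write $H^+$ for the set of all equalities $b=b'$ with $b\sim b'$, together with all atoms obtained from members of $H$ by replacing arguments with equivalent ones. Every assignment satisfying $H$ satisfies $H^+$.

**Lemma 5.3.** *Let $E$ be a structure with $*$ adjoined, and let $B_0\subseteq B$. Every assignment $v:B_0\to E$ that satisfies the atoms of $H^+$ over $B_0$ extends to an assignment on $B$ satisfying $H$.*

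*Proof.* Put $v(b)=v(b_0)$ if $b\sim b_0$ for some $b_0\in B_0$, and $v(b)=*$ otherwise. This is well defined and satisfies the equalities. Any other atom of $H$ either has an argument with value $*$, or has the same argument values as an atom of $H^+$ over $B_0$. ∎

**Lemma 5.4.** *Let $\mathcal M$ be a model of $T_{\mathrm{CAL}}$ with table $\mathbf t$.*

1. *The table of every model extending $\mathcal M$ is a $\mathrm{Fin}(\mathbf t)$-extension of $\mathbf t$.*
2. *Every $\mathrm{Fin}(\mathbf t)$-extension of $\mathbf t$, with $*$ adjoined, is the table of a standard model extending $\mathcal M$.*

*Proof.* Item 1 follows from Proposition 3.1.

For item 2, let $B_0$ be the set of array variables in $\bar y$, and let $B$ consist of $B_0$ and all arrays of $\mathcal M$. Let $H$ be the set of atoms over $B$ with finite violation set in $\mathcal M$. Then $H^+=H$. The entries of a new row $i$ satisfy the atoms of $H$ over $B_0$. By Lemma 5.3, they extend to an assignment $v_i$ satisfying $H$. Extend each array $b$ of $\mathcal M$ by $b[i]=v_i(b)$.

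This map is injective and preserves reads. It preserves writes because $H$ contains the equality between $b$ and $\mathrm{write}(b,j,e)$. It gives the array variables their prescribed values because $H$ contains the equality between each variable and its value. Finite violation sets are unchanged, and infinite ones stay infinite. Hence the map predicates are preserved and reflected, and the old diff values remain admissible. Choose the other diff values in any admissible way. ∎

## 6. Uniform Interpolants of Diff-free Formulas

In this section $\Phi(\bar y)=\exists\bar x.\,\phi$ is diff-free and has length $n$. The variables $\bar x$ may have any of the three sorts.

**Definition 6.1.** A *solution* in a table with non-empty sorts is an assignment to $\bar x$ satisfying $\phi$ in a standard model over that table. The choice of diffs is irrelevant. A table is *$F$-solvable* if one of its $F$-extensions has a solution.

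An $F$-solvable table is $F'$-solvable for every $F'\subseteq F$. Adding elements does not affect a solution, so Lemma 5.4 gives
$$\mathcal M\text{ has an extension satisfying }\Phi\iff \mathbf t_{\mathcal M}\text{ is }\mathrm{Fin}(\mathbf t_{\mathcal M})\text{-solvable}.\tag{6.1}$$

### 6.1. A Criterion for the Existence of Covers

The next two lemmas move solvability down to subtables and back up.

**Lemma 6.2.** *If $\mathbf t$ is $F$-solvable, there is $X\subseteq V_F(\mathbf t)$ with $|X|\le n$ such that every subtable of $\mathbf t$ containing $X$ is $F$-solvable. Moreover, given $\Phi$, $F$ and a finite table, deciding $F$-solvability is in NP.*

*Proof.* Take a solution in an $F$-extension $\mathbf u$ of $\mathbf t$. Let $Y$ consist of the values of the index variables and one violating row for each false map atom of $\phi$. If this set is empty, add any row. Then $|Y|\le n$, and deleting rows outside $Y$ changes the truth value of no atom of $\phi$.

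Put $X=Y\cap V_F(\mathbf t)$, and let $\mathbf s\subseteq\mathbf t$ contain $X$. Keep all elements of $\mathbf u$, but only the rows of $\mathbf s$ and of $Y$. The result is an $F$-extension of $\mathbf s$ with a solution.

For the last claim, take $\mathbf s=\mathbf t$ and discard the new elements that the assignment does not use. What remains has polynomial size and can be guessed and checked. ∎

Call a subtable $\mathbf s\subseteq\mathbf t$ *rich* if, for every $\alpha\in\mathsf{At}$, either $V_\alpha(\mathbf s)=V_\alpha(\mathbf t)$ or $|V_\alpha(\mathbf s)|>n$.

**Lemma 6.3.** *If a rich subtable $\mathbf s$ of $\mathbf t$ is $F$-solvable, so is $\mathbf t$.*

*Proof.* Take a solution in an $F$-extension $\mathbf u$ of $\mathbf s$, renamed so that $\mathbf u\cap\mathbf t=\mathbf s$. The union of $\mathbf u$ and $\mathbf t$, with $*$ adjoined, is an $F$-extension of $\mathbf t$. We must extend the quantified arrays to the rows of $\mathbf t$ outside $\mathbf s$.

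Obtain $H$ from the true map atoms of $\phi$ by replacing each argument with its root. In $\mathbf u$, the atoms of $H$, and hence those of $H^+$, hold at every row that is not the value of an index variable. Thus $|V_\alpha(\mathbf s)|\le n$ for every $\alpha\in H^+\cap\mathsf{At}$. By richness, these atoms hold at all rows of $\mathbf t$ outside $\mathbf s$.

At each such row, Lemma 5.3 gives entries for the quantified arrays that satisfy $H$. Every array term agrees with its root there, so true map atoms stay true. False map atoms keep their violating rows, and the other atoms are unaffected. ∎

**Definition 6.4.** An *$N$-obstruction* is a finite table $\mathbf t$ that is $\mathrm{Fin}_N(\mathbf t)$-solvable but not $\mathsf{At}$-solvable.

In other words, a model over $\mathbf t$ has no extension satisfying $\Phi$, but a witness could be added if the violation sets of size at least $N$ were allowed to grow.

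**Theorem 6.5.**

1. *If $N$-obstructions exist for all $N$, then $\Phi$ has no cover.*
2. *If there is no $N$-obstruction for some $N>n$, then $\Phi$ has a cover, computable from $\Phi$ and $N$ in time $N^{O(n)}2^{\mathrm{poly}(n)}$.*

*Proof.* (1) Suppose that $\theta$ is a cover. Choose an $N$-obstruction $\mathbf t_N$ for each $N\ge1$. Restrict to infinitely many $N$ for which $\mathrm{Fin}_N(\mathbf t_N)$ is one set $F$. Since $F\ne\mathsf{At}$, these tables have non-empty sorts. Let $\mathcal M_N$ be a standard model over $\mathbf t_N$. As $\mathrm{Fin}(\mathbf t_N)=\mathsf{At}$, (6.1) and Lemma 2.2 give $\mathcal M_N\models\neg\theta$. Let $\mathcal M'_N$ be a standard model satisfying $\Phi$ over an $F$-extension of $\mathbf t_N$.

Let $\mathcal M$ and $\mathcal M'$ be the ultraproducts of these two families by one non-principal ultrafilter. By Łoś's theorem:

- $\mathcal M\models\neg\theta$ and $\mathcal M'\models\Phi$;
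- $\mathbf t_{\mathcal M'}$ is an $F$-extension of $\mathbf t_{\mathcal M}$;
- $\mathrm{Fin}(\mathbf t_{\mathcal M})\subseteq F$.

By (6.1), $\mathcal M$ has an extension satisfying $\Phi$, and hence $\theta$. This is impossible because $\theta$ is quantifier-free.

(2) For $\alpha=R(\bar a)$, write $\mathrm{diff}^j_\alpha$ for $\mathrm{diff}^j_R(\bar a)$. Consider a model with table $\mathbf t$, and put $F=\mathrm{Fin}_N(\mathbf t)$. Let $Z_l$ be the set of values of the terms $\mathrm{diff}^j_\alpha$ with $\alpha\in\mathsf{At}$ and $j\le l$. Every subtable containing $Z_{n+1}$ is rich, and $V_F(\mathbf t)\subseteq Z_N$. By Lemmas 6.2 and 6.3, $\mathbf t$ is $F$-solvable if and only if
$$\mathbf t[Z_{n+1}\cup X]\text{ is }F\text{-solvable for some }X\subseteq Z_N\text{ with }|X|\le n.$$

This condition is expressed by a quantifier-free formula $\theta_N$. It has one disjunct for each choice of $F\subseteq\mathsf{At}$, of at most $n$ terms naming $X$, and of an $F$-solvable isomorphism type for the subtable generated by the named rows. The disjunct describes that subtable by literals. It also states that $\mathrm{diff}^N_\alpha=\mathrm{diff}^{N-1}_\alpha$ holds exactly for $\alpha\in F$. The subtables have polynomial size, so there are $2^{\mathrm{poly}(n)}$ types, and Lemma 6.2 gives the time bound.

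A model of $\Phi$ has a solution in its own table, so $\theta_N$ is a residue. Conversely, suppose that $\theta_N$ holds, and let $\mathbf s=\mathbf t[Z_N]$. Then $\mathrm{Fin}_N(\mathbf s)=F$, and $\mathbf s$ is $F$-solvable by Lemma 6.2. Since $\mathbf s$ is not an obstruction, it is $\mathsf{At}$-solvable. By Lemma 6.3, so is $\mathbf t$. Now (6.1) and Lemma 2.2 show that $\theta_N$ is a cover. ∎

**Example 6.6.** Take $N$ rows with pairwise distinct entries and empty relations. This is an $N$-obstruction for $\Phi_2$ of Section 4. It is also one for Ghilardi's formula $\exists i.\,c_1[i]\ne c_2[i]\wedge d_1[i]=d_2[i]$. Making $d$ constantly $e$ gives an $N$-obstruction for $\Phi_1$.

### 6.2. The Decision Procedure

We next show that an unbounded family of obstructions can be generated from a pattern of polynomial size.

**Definition 6.7.** A *flower* of length $L$ is a finite table with a subtable $\mathbf c$, its *core*, and a partition of the remaining rows and elements into *petals* $P_1,\dots,P_L$. Each petal is enumerated without repetition. We require:

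1. The entries of a row of $P_l$ lie in $\mathbf c\cup P_l$.
2. For $r\le k$, and for $l_1<\dots<l_r$ and $l'_1<\dots<l'_r$, the map that fixes $\mathbf c$ and sends each $P_{l_s}$ to $P_{l'_s}$ along the enumerations is an isomorphism of subtables.

For a flower $\mathbf f$, let $F(\mathbf f)$ be the set of $\alpha\in\mathsf{At}$ violated in no petal. The flower is *bad* if it is $F(\mathbf f)$-solvable but not $\mathsf{At}$-solvable.

A flower of length $L\ge k$ can be *stretched* to any greater length. Take more copies of the petal, with entries as in $P_1$. A tuple meeting $r$ petals belongs to a relation exactly when its order-preserving translate to $P_1,\dots,P_r$ does. By condition 2, the core and any $L$ petals of the result form a copy of the original flower.

**Lemma 6.8.** *Let $L=n+k$.*

1. *If there is a bad flower of length $L$, there are $N$-obstructions for all $N$.*
2. *There is a bound $N_0=\exp_k(\mathrm{poly}(n))$, with $N_0>n$, such that every $N_0$-obstruction contains a bad flower of length $L$ and size polynomial in $n$.*

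*Proof.* (1) Stretch the bad flower $\mathbf f$ to a flower $\mathbf f'$ with at least $N$ petals. An atom outside $F(\mathbf f)$ is violated in every petal. Hence $\mathrm{Fin}_N(\mathbf f')\subseteq F(\mathbf f)$ and, as $L>n$, the subtable $\mathbf f$ is rich in $\mathbf f'$. By Lemma 6.3, $\mathbf f'$ is $\mathrm{Fin}_N(\mathbf f')$-solvable.

Any $n$ rows of $\mathbf f'$ lie in a copy of $\mathbf f$. By Lemma 6.2, $\mathbf f'$ is therefore not $\mathsf{At}$-solvable.

(2) Let $\mathbf t$ be an $N$-obstruction, put $F=\mathrm{Fin}_N(\mathbf t)$, and take $X$ from Lemma 6.2. Let $\mathbf c_0$ be generated by $X$ together with $\min(n+1,|V_\alpha(\mathbf t)|)$ violating rows for each $\alpha$. It has polynomial size. Every subtable containing $\mathbf c_0$ is $F$-solvable. Every such subtable is also rich, so by Lemma 6.3 it is not $\mathsf{At}$-solvable.

A *block* is a tuple $(i_\alpha)_{\alpha\notin F}$ of distinct rows outside $\mathbf c_0$, with $i_\alpha\in V_\alpha(\mathbf t)$. We can greedily choose $\lfloor(N-|\mathbf c_0|)/|\mathsf{At}|\rfloor$ pairwise disjoint blocks. The entries of a block form a tuple of length at most $W=n|\mathsf{At}|$.

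If there are more than $W!\,p^{W+1}$ blocks, Proposition 2.3(1) selects $p$ of them whose sets of entries have a common kernel. Add the kernel to $\mathbf c_0$ to obtain $\mathbf c$. The rows of a selected block, together with its entries outside $\mathbf c$, form a petal, which we enumerate in order of first occurrence. These petals are disjoint and satisfy condition 1.

Colour each increasing $k$-tuple of selected blocks by the atomic facts, including equalities, satisfied by its entries together with the elements of $\mathbf c$. There are $2^{\mathrm{poly}(n)}$ colours. By Proposition 2.3(2), some $p=\exp_k(\mathrm{poly}(n))$ guarantees $L+k$ homogeneous blocks. Discard the last $k$. Any increasing sequence of fewer than $k$ remaining blocks can be completed with discarded ones, so condition 2 holds for all $r\le k$.

The resulting flower $\mathbf f$ has polynomial size, contains $\mathbf c_0$, and satisfies $F(\mathbf f)\subseteq F$. It is therefore bad. The construction succeeds once $N\ge|\mathbf c_0|+|\mathsf{At}|(W!\,p^{W+1}+1)$, and this is bounded by $\exp_k(\mathrm{poly}(n))$. ∎

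**Theorem 6.9.** *For fixed $\Sigma$, deciding whether a diff-free existential formula has a $T_{\mathrm{CAL}}$-cover is in $\Pi_2^p$. If such a formula of length $n$ has a cover, one can be computed in time $\exp_k(\mathrm{poly}(n))$.*

*Proof.* By Theorem 6.5 and Lemma 6.8, the following are equivalent:

- there is no cover;
- there is an $N_0$-obstruction;
- there is a bad flower of length $n+k$ within the polynomial size bound of Lemma 6.8(2).

Being a flower can be checked in polynomial time. By Lemma 6.2, badness is the conjunction of an NP and a coNP condition. So non-existence is in $\Sigma_2^p$. If a cover exists, apply Theorem 6.5(2) with $N=N_0$. ∎

## 7. Lower Bounds

All our lower bounds come from one reduction. It turns a statement about the sizes of finite tables into a statement about covers.

**Definition 7.1.** Fix array variables $\bar c$, called *columns*. A *row formula* is a Boolean combination of equalities between index variables and atoms $R(c_1[i_1],\dots,c_r[i_r])$, where $R\in\Sigma\cup\{=\}$ and $c_1,\dots,c_r$ are any columns. A *specification* $S$ is a sentence of one of the forms
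$$\forall\bar x.\,\chi(\bar x)\qquad\text{or}\qquad\bigwedge_{l=1}^s\forall x\,\forall y\,\exists z.\,\chi_l(x,y,z),$$
where $\chi$ and the $\chi_l$ are row formulas. Its models are the tables over $\bar c$ that have at least one row and satisfy it.

Let $a,b,d,g,h,e,e_1,\dots,e_s$ be new variables. For a specification of the first form, put
$$\Phi_S=\exists\bar x.\ \bigwedge_pD(x_p)\wedge\big(d[x_1]\ne e\vee\neg\chi(\bar x)\big).$$
For the second form, put
$$\begin{aligned}\Phi_S=\exists x,y,z,u.\ &D(x)\wedge D(y)\wedge z=\mathrm{diff}^1_=\big(\mathrm{write}(g,x,u),\mathrm{write}(h,y,e)\big)\\&\wedge\bigvee_{l=1}^s\Big(u=e_l\wedge\big(d[x]\ne e\vee\neg D(z)\vee\neg\chi_l(x,y,z)\big)\Big).\end{aligned}$$

The first formula is diff-free. In the second, one occurrence of diff serves as a Skolem function for all the conjuncts. After $u$ and $z$ are eliminated by substitution, both have the form
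$$\exists\bar x.\ \bigwedge_pD(x_p)\wedge\big(d[x_1]\ne e\vee\eta(\bar x)\big),\tag{7.1}$$
with index variables $\bar x$ and quantifier-free $\eta$. If $\Phi_S$ is false and $D\ne\emptyset$, the rows in $D$ form a model of $S$.

**Lemma 7.2.**

1. *If the finite models of $S$ have boundedly many rows, then $\Phi_S$ has a cover.*
2. *If $S$ has a finite model with $N$ rows, then every cover of $\Phi_S$ has at least $N$ distinct index subterms.*

*Proof.* (1) Suppose that all finite models have fewer than $N$ rows, where $N\ge2$. Let $\theta$ say that $|D|\ge N$, or that the matrix of (7.1) holds for some $\bar x$ among $\mathrm{diff}^1_=(a,b),\dots,\mathrm{diff}^N_=(a,b)$. This is a residue.

Let $\mathcal M$ satisfy $\theta\wedge\neg\Phi_S$, and let $\mathbf t$ be its table. Then $|D|\ge N$ and the rows in $D$ form a model of $S$, so $D$ is infinite. Choose $i\in D$ outside the finite set $V_{\mathrm{Fin}(\mathbf t)}(\mathbf t)$. Add a row $i'$ whose entries are new elements forming an isomorphic copy of the entries of $i$. This is a $\mathrm{Fin}(\mathbf t)$-extension in which $D(i')$ and $d[i']\ne e$ hold. By Lemma 5.4, $\mathcal M$ has an extension satisfying $\Phi_S$. Lemma 2.2 now applies.

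(2) Let $I_0$ be the set of rows of the given model. Add a sequence of *padding* rows indexed by $\mathbb N$, and a new element $\circ$ that occurs in no relation of $\Sigma$. Adding further elements as needed, assign the variables so that:

- the columns keep their entries on $I_0$, and $D=I_0$;
- $e,e_1,\dots,e_s$ are distinct and different from $\circ$;
- $g$ and $h$ are constant, with two further distinct values;
- $d$ equals $e$ on $I_0$ and $\circ$ on the padding rows;
- no other array variable has an entry $\circ$.

Well-order the rows with the padding sequence first. In the standard model over this table, let the diffs list each violation set in increasing order, returning the least row if the set is empty.

For the second form of specification we make one exception. The pairs
$$\big(\mathrm{write}(g,i,e_l),\ \mathrm{write}(h,j,e)\big),\qquad i,j\in I_0,\ l\le s,$$
are pairwise distinct, and the two arrays in each pair differ at every row. For such a pair, begin the enumeration with a row $z\in I_0$ satisfying $\chi_l(i,j,z)$, and continue with the padding rows.

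The formula $\Phi_S$ is false in this model. By (7.1) and Proposition 3.1, it is false in every extension. So any cover $\theta$ is false in the model. Suppose that $\theta$ has fewer than $N$ index subterms. Then some $i\in I_0$ is the value of none of them. Reassign $d$ to $\mathrm{write}(d,i,\circ)$. This makes $\Phi_S$ true, and hence $\theta$ true.

We obtain a contradiction by showing that no atom of $\theta$ changes its truth value. We prove by induction that array subterms with root $d$ change only at $i$, and that all other subterms keep their values. This is clear for reads and writes, since no index subterm denotes $i$. For a diff term or a map atom there are three cases.

- No argument has root $d$. Then the arguments do not change.
- The relation is equality and both arguments have root $d$. They agree at $i$ under both assignments, so the violation set does not change.
- Otherwise, all but finitely many padding rows are violations, and they are the same ones under both assignments. The map atom is false, and the diffs list only these rows.

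The exceptional pairs do not arise in the last two cases, since their arrays have no entry $\circ$. Thus all diff terms and map atoms keep their values, which completes the induction. ∎

**Corollary 7.3.** *The formula $\Phi_S$ has a cover if and only if the finite models of $S$ have boundedly many rows.*

### 7.1. Diff-free Formulas

We store bits in a row $x$ through the formulas $c_p[x]=c_0[x]$.

**Theorem 7.4.** *For every fixed $\Sigma$, the existence of a cover is $\Pi_2^p$-complete for diff-free existential formulas.*

*Proof.* Membership is Theorem 6.9. Given a quantified Boolean formula $\forall p_1\dots p_m\,\exists q_1\dots q_r.\,\beta$, let $S$ be
$$\forall x,x_1,\dots,x_r.\ \neg\beta\big(c_1[x]=c_0[x],\dots,c_m[x]=c_0[x],\ x_1=x,\dots,x_r=x\big).$$
If the Boolean formula is true, no table with at least two rows satisfies $S$. If it is false, every table whose rows all store a refuting assignment to $\bar p$ satisfies $S$. Apply Corollary 7.3. ∎

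**Theorem 7.5.** *For every fixed $\Sigma$ and every $m\ge3$, there is a diff-free existential formula of length $O(m)$ that has a cover, and all of whose covers have at least $\exp_k(m-2)$ distinct subterms.*

*Proof.* Call a colouring of $I^j$ *proper* if $(x_0,\dots,x_{j-1})$ and $(x_1,\dots,x_j)$ have different colours whenever consecutive members of $x_0,\dots,x_j$ are distinct.

A table colours its $k$-tuples of rows with $2^m$ colours, as follows. For $k=1$, use the bits $c_p[x]=c_0[x]$ with $1\le p\le m$. For $k\ge2$, take $R\in\Sigma$ of arity $k$ and use the bits $R(c_p[x_1],\dots,c_p[x_k])$. Every colouring arises from some table; for $k\ge2$, take all entries distinct. A universal specification $S$ of length $O(m)$ says that the colouring is proper. By Ramsey's theorem its finite models are bounded, so $\Phi_S$ has a cover.

To build large models we use the colouring of shift graphs [EH68], in the form given by [CV86]. A set of size $N_1=2^m$ has a proper colouring of its $1$-tuples. Suppose that $\{1,\dots,t\}\times\{0,1\}$ has a proper colouring of its $j$-tuples. For distinct $x,y\in\{0,1\}^t$, let $\delta(x,y)$ consist of the first position where they differ and the bit of $x$ at that position. Then $\delta(x,y)\ne\delta(y,z)$. Give a tuple $(x_0,\dots,x_j)$ with distinct consecutive members the colour of
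$$\big(\delta(x_0,x_1),\dots,\delta(x_{j-1},x_j)\big).$$
Colour the other tuples arbitrarily. This is a proper colouring of the $(j+1)$-tuples of $\{0,1\}^t$.

We obtain sizes $N_{j+1}=2^{N_j/2}$, and induction gives $N_j\ge4\exp_j(m-2)$. Lemma 7.2(2) finishes the proof. ∎

### 7.2. Formulas with One Diff

Specifications of the second form can describe the models of any first-order sentence, using equality only.

Let $\sigma$ be a relational sentence built with $\neg,\wedge,\exists$ from the variables $v_1,\dots,v_r$. Let $\Psi$ be a finite set of such formulas that contains $\sigma$ and is closed under subformulas. Take columns $c_0,c_1,\dots,c_r$, and a column $c_\psi$ for each $\psi\in\Psi$. Write $\langle x\rangle$ for $(c_1[x],\dots,c_r[x])$, and $[\psi](x)$ for $c_\psi[x]=c_0[x]$. The specification $S_\sigma$ states the following for all rows $x,y$.

1. If $\langle x\rangle=\langle y\rangle$, then $x=y$.
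2. For all $1\le p,q\le r$, there is a row $z$ such that $\langle z\rangle$ is $\langle x\rangle$ with coordinate $p$ replaced by $c_q[y]$.
3. For equalities in $\Psi$, $[v_p=v_q](x)$ holds exactly when $c_p[x]=c_q[x]$.
4. For atoms $\psi=Q(v_{p_1},\dots,v_{p_t})$ and $\psi'=Q(v_{q_1},\dots,v_{q_t})$ in $\Psi$, if $c_{p_j}[x]=c_{q_j}[y]$ for all $j$, then $[\psi](x)\leftrightarrow[\psi'](y)$.
5. The bits $[\psi](x)$ respect $\neg$ and $\wedge$, and $[\sigma](x)$ holds.
6. For $\exists v_p\psi\in\Psi$, if $[\psi](y)$ holds and $\langle x\rangle,\langle y\rangle$ agree outside coordinate $p$, then $[\exists v_p\psi](x)$ holds.
7. For $\exists v_p\psi\in\Psi$, if $[\exists v_p\psi](x)$ holds, then there is a row $z$ such that $[\psi](z)$ holds and $\langle x\rangle,\langle z\rangle$ agree outside coordinate $p$.

**Lemma 7.6.** *Every model of $\sigma$ with universe $U$ gives a model of $S_\sigma$ with rows $U^r$, in which $[\psi](x)$ is the truth value of $\psi$ at $\langle x\rangle=x$. Conversely, in every model of $S_\sigma$, finite or infinite, $x\mapsto\langle x\rangle$ is a bijection onto a set $U^r$. The set $U$ carries a model of $\sigma$ in which $\psi$ holds at $\langle x\rangle$ exactly when $[\psi](x)$ holds.*

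*Proof.* For the first claim, fill the columns $c_\psi$ with the truth values. For the converse, let $U$ be the set of entries of $c_1,\dots,c_r$. Condition 1 gives injectivity, and $r$ applications of condition 2 reach any tuple of $U^r$. By condition 4, the bits of the atoms consistently define relations on $U$; tuples that they leave undetermined are set to false. Induction on $\psi$, using conditions 3 and 5–7, proves the claim about truth values. ∎

**Theorem 7.7.** *For every fixed $\Sigma$, the existence of a $T_{\mathrm{CAL}}$-cover is $\Sigma_2^0$-complete. Hardness holds for formulas that use only reads, writes, equality and one occurrence of $\mathrm{diff}^1_=$. No algorithm returns an upper bound on the length of a shortest cover for every such formula that has a cover, even if it may diverge on the other formulas.*

*Proof.* Definition 2.1 asks for a residue that entails all residues. By Proposition 3.2, this is a $\Sigma_2^0$ condition.

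Given a recursively enumerable set $W$, construct a machine $P$ that, on input $0$, enumerates $W$ and visits a state $q$ exactly once for each new member. Let $\sigma$ be $\tau_P$ together with the statements that $\mathit{In}$ holds of the least element and that $Q_q$ holds of a greatest element. By Proposition 2.4, $\sigma$ has a model of finite size $N$ exactly when $P$ is in state $q$ at time $N-1$. By Lemma 7.6 and Corollary 7.3, $\Phi_{S_\sigma}$ has a cover if and only if $W$ is finite.

Suppose that an algorithm as in the statement exists. By Lemma 7.2, $W$ is finite exactly when the algorithm halts on $\Phi_{S_\sigma}$ with some output $N$, and $S_\sigma$ has no finite model with more than $N$ rows. This can be decided with an oracle for the halting problem, contradicting $\Sigma_2^0$-hardness. ∎

## 8. Failure of Uniform Interpolation for Decidable Extensions

The proof of Theorem 7.7 uses the freedom in the choice of diff. One might hope that better behaved operators, or cardinality constraints, would restore uniform interpolation. We now show that they cannot do so while satisfiability stays decidable.

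In this section $T$ is any theory over a computable signature with sorts INDEX, ELEM and ARRAY and a read operation. It may have further sorts and symbols, and it need not contain diff. It may also be given by a class of structures, such as arrays over the standard integers, because we use only Definition 2.1. Tables in this section carry no relations other than equality.

**Definition 8.1.** The theory $T$ *describes finite tables* if the following holds for all columns $\bar c$ and every finite table $\mathbf t$ over $\bar c$ with $N\ge1$ rows. There is a $T$-satisfiable quantifier-free formula $\delta_{\mathbf t}$, possibly with auxiliary variables, which $T$-entails that:

- $D$ consists of exactly $N$ distinct indices $z_1,\dots,z_N$;
- the equalities among the entries of $\bar c$ at these indices are exactly those of $\mathbf t$.

**Theorem 8.2.** *Suppose that $T$ describes finite tables, and that every existential formula of $T$ whose quantified variables have sort INDEX has a cover. Then quantifier-free satisfiability in $T$ is undecidable.*

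*Proof.* Fix a machine $P$ whose accepted and rejected inputs cannot be separated by a decidable set. Put
$$\sigma=\tau_P\wedge\exists v_1.\,Q_{\mathrm{accept}}(v_1)\wedge\neg\exists v_1.\,Q_{\mathrm{reject}}(v_1).$$

If $P$ accepts $w$, then $\sigma$ has a finite model satisfying $\mathit{In}(\underline w)$. If $P$ rejects $w$ at time $t$, then no model of $\sigma$ satisfies $\mathit{In}(\underline w)$. Indeed, if $\underline t$ exists in such a model, then $Q_{\mathrm{reject}}(\underline t)$ holds. Otherwise all its elements are earlier times, and $Q_{\mathrm{accept}}$ is empty.

Form $S_\sigma=\bigwedge_l\forall x\forall y\exists z.\,\chi_l$, including $\mathit{Zero}(v_1)$, $\mathit{Succ}(v_1,v_2)$ and $\mathit{In}(v_1)$ in $\Psi$. Choose
$$\begin{aligned}\theta_l&\quad\text{a cover of}\quad\exists z.\ D(z)\wedge\chi_l(x,y,z),\\ \theta&\quad\text{a cover of}\quad\exists x,y.\ D(x)\wedge D(y)\wedge\textstyle\bigvee_l\neg\theta_l.\end{aligned}$$
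These finitely many formulas are fixed once and for all, so we need no method for computing them. For $w\in\mathbb N$, define
$$\gamma_w=[\mathit{Zero}(v_1)](j_0)\wedge[\mathit{In}(v_1)](j_w)\wedge\bigwedge_{t<w}\big([\mathit{Succ}(v_1,v_2)](j_t)\wedge c_2[j_t]=c_1[j_{t+1}]\big),$$
$$\Gamma_w=\neg\theta\wedge\gamma_w\wedge\bigwedge_{t\le w}D(j_t).$$
The formula $\Gamma_w$ is computable from $w$. The next two claims show that its satisfiability separates the accepted inputs from the rejected ones.

*Claim 1. If $P$ accepts $w$, then $\Gamma_w$ is $T$-satisfiable.*

By Lemma 7.6, $S_\sigma$ has a finite model $\mathbf t$ with rows satisfying $\gamma_w$. The formula $\delta_{\mathbf t}\wedge D(x)\wedge D(y)$ entails $\exists z.\,D(z)\wedge\chi_l$, and hence $\theta_l$, for every $l$. Therefore $\neg\delta_{\mathbf t}$ is a residue of the formula covered by $\theta$. It follows that $\delta_{\mathbf t}$ entails $\neg\theta$. Any model of $\delta_{\mathbf t}$ thus satisfies $\Gamma_w$ for suitable values of $j_0,\dots,j_w$.

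*Claim 2. If $\Gamma_w$ is $T$-satisfiable, then $P$ does not reject $w$.*

Let $\Gamma$ be a satisfiable quantifier-free formula that does not contain $x,y,z$ and entails $\neg\theta\wedge D(j)\wedge D(j')$. We first show that, for every $l$ and a new variable $j''$, the formula
$$\Gamma\wedge D(j'')\wedge\chi_l(j,j',j'')\tag{8.1}$$
is satisfiable. Put $\Gamma'=\Gamma\wedge x=j\wedge y=j'$, which is satisfiable. Since $D(x)\wedge D(y)\wedge\neg\theta_l$ entails $\theta$, the formula $\Gamma'$ entails $\theta_l$. If (8.1) were unsatisfiable, $\neg\Gamma'$ would be a residue of the formula covered by $\theta_l$. Then $\theta_l$ would entail $\neg\Gamma'$, a contradiction.

Start from $\Gamma_w$ and repeat this step, so that every triple $(j,j',l)$ is eventually treated, including those with newly introduced variables. Consider $\gamma_w$ and all the row formulas $\chi_l(j,j',j'')$ added in this process. Every finite set of them holds in some table. By compactness of first-order logic, applied to tables, one table satisfies them all.

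The rows named by the variables form a model of $S_\sigma$ satisfying $\gamma_w$. By Lemma 7.6, $\sigma$ has a model satisfying $\mathit{In}(\underline w)$. So $P$ does not reject $w$. ∎

**Corollary 8.3.** *Suppose that $T$ satisfies McCarthy's axioms and, for every $N$, has a model with at least $N$ indices and $N$ elements. If quantifier-free satisfiability in $T$ is decidable, then $T$ does not have uniform interpolation.*

*Proof.* Let $\delta_{\mathbf t}$ consist of the equation
$$b=\mathrm{write}(\cdots\mathrm{write}(a,z_1,u_1)\cdots,z_N,u_N),$$
the literals $D(z_p)$ and $z_p\ne z_q$ for $p\ne q$, and the equalities and disequalities among the entries of $\mathbf t$. By McCarthy's axioms, it has the entailments required by Definition 8.1. In any sufficiently large model, finitely many writes produce arrays satisfying it. Apply Theorem 8.2. ∎

**Corollary 8.4.** *Extend the simple flat array fragment, interpreted over arbitrarily large index and element sets, with the atoms $a[i]=b[j]$ and any further interpreted symbols. The resulting theory cannot have both uniform interpolation and decidable quantifier-free satisfiability.*

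*Proof.* In the formula $\delta_{\mathbf t}$ above, replace the equation with $|\{i\mid a[i]\ne b[i]\}|\le N$. ∎

## 9. Conclusion

We have determined how hard it is to recognise the formulas of relational combinatory array logic that have uniform interpolants. For diff-free input over a fixed signature, the problem is $\Pi_2^p$-complete whatever the arities are. The size of the interpolant, by contrast, gains one exponential with each increase in the largest arity. One diff in the input makes the problem $\Sigma_2^0$-complete.

The failure of uniform interpolation does not depend on the choice of diff operators. It occurs in every theory with a decidable quantifier-free fragment that describes finite tables. In particular, cardinality constraints do not help once entries at different indices can be compared over an unbounded element sort.

Our decision procedure does not cover constant arrays, mapped functions or interpreted element theories. Corollary 8.3 shows that some covers are missing in every such extension that is decidable and has arbitrarily many indices and elements. We have not determined for which of these extensions the existence problem remains decidable on diff-free input.
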